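# A Short Analysis of Model-Based Reinforcement Learning in Factored-State MDPs

Claude

*Autonomous unpublished manuscript*

***Abstract*— We give a short proof of Strehl's theorem that factored Rmax is near-optimal on all but a number of timesteps polynomial in the size of the factored representation. The proof tracks one number, the amount by which the agent overestimates its own return. It needs no auxiliary MDP, simulation lemma, horizon truncation or estimate of escape probabilities, and it removes two logarithmic factors from the bound. The same argument covers factored IE when its action values are capped at the largest possible return. An example shows that the published bound for factored IE fails without the cap.**

## I. Introduction

The E³ and Rmax algorithms learn to act near-optimally in a finite Markov Decision Process (MDP) from an amount of experience polynomial in the number of states and actions [1]–[3]. When a state is a vector of factors, that number is exponentially large. Kearns and Koller showed that a known dependency structure among the factors restores efficient learning [4], and Guestrin, Patrascu and Schuurmans adapted Rmax to this setting [5]. Strehl then bounded the sample complexity of factored Rmax under a more general structural assumption [6, Theorem 2].

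This paper reproves Strehl's theorem, for the same algorithm and under the same hypotheses. The idea is to compare the return the agent predicts with the return it can really expect. On a timestep when the agent learns nothing, any overestimate beyond a small tolerance must grow in expectation, because of discounting. But the overestimate is bounded, and the agent learns something on only a bounded number of timesteps. Hence the overestimate is seldom large.

Section IV contains the whole proof. Sections V and VI treat factored IE, the second algorithm of [6].

### A. Related Work

The proof in [6] invokes a general theorem of Strehl, Li and Littman [7], [8], which builds on Kakade's analysis [3]. Once the transition estimates are shown to be accurate, that route has five further steps:

1. Construct a true and an empirical "known state-action MDP".
2. Compare their values by a simulation lemma.
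3. Truncate returns at a finite horizon.
4. Compare trajectories to bound the loss by the probability of leaving the known set within that horizon.
5. Group timesteps into trials and apply a tail bound to the number of escapes.

The KWIK framework [9], [10] makes this scheme modular, and Li [9] already makes the outer factor $\ln(1/\delta)$ additive. These are the simplest earlier proofs we know. We replace the five steps by two one-step inequalities, (11) and (12), and an elementary counting lemma.

Our statistical estimates are standard, and we include their proofs. The union bound over subsets is that of Weissman et al. [11]. The bound for product distributions appears, for example, in Osband and Van Roy [12]. Drawing the samples in advance is a familiar device for bandits [13]. Inequality (11) is the usual contraction bound for a Bellman residual.

The closest precedent for (12) is in regret analysis. He, Zhou and Gu [14] sum a one-step recursion for the same overestimate over a fixed number of timesteps. Discarding small errors resembles the clipping in [15], [16], and exponential supermartingales are a classical tool of drift analysis [17]. Our contribution is to combine these ideas so that the bad timesteps of an infinite run are counted directly.

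## II. Background and Notation

An MDP has finite state and action sets $\mathcal S$ and $\mathsf A$, transition probabilities $T(s'|s,a)$, mean rewards $R(s,a)\in[0,1]$ and a discount factor $\gamma\in[0,1)$. As in [6], the agent knows $R$ but not $T$. Put

$$H=\frac1{1-\gamma},\qquad Tf(s,a)=\sum_{s'}T(s'|s,a)f(s').$$

Every discounted return lies in $[0,H]$. The optimal values satisfy $Q^*=R+\gamma TV^*$ and $V^*(s)=\max_aQ^*(s,a)$.

### A. Restrictions on the Transition Model

In a **factored-state MDP**, a state has $n$ factors, the $i$th of which takes $d_i$ values. A known dependency function assigns an identifier $D(s,a,i)$ to each state, action and factor. The pair $q_i(s,a)=(i,D(s,a,i))$ is called a **transition component**. Each component $q=(i,j)$ has an unknown distribution $P_q$ on the values of factor $i$, and

$$T(s'|s,a)=\prod_{i=1}^nP_{q_i(s,a)}(s'_i).\tag{1}$$

We write $\mathcal Q$ for the set of components, $N=|\mathcal Q|$, and $\Psi=\sum_{(i,j)\in\mathcal Q}d_i$.

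### B. Learning Efficiently

The agent follows a single trajectory $s_0,a_0,s_1,a_1,\dots$ from an arbitrary state. The history at time $t$ is the part ending with $s_t$, and $E_t$ denotes expectation given this history. Our algorithms are deterministic, so the history determines $a_t$.

Let $\mathcal A_t$ be the non-stationary policy that the algorithm follows from time $t$ on. Its value $W_t=V^{\mathcal A_t}(s_t)=E_t\sum_{k\ge0}\gamma^kR(s_{t+k},a_{t+k})$ satisfies

$$W_t=R(s_t,a_t)+\gamma E_tW_{t+1}.\tag{2}$$

*Definition 1:* (from [3]) Timestep $t$ is **bad** if $W_t<V^*(s_t)-\epsilon$. The **sample complexity** is the number of bad timesteps.

## III. Factored Rmax

Factored Rmax (**f-Rmax**) takes positive integers $m_1,\dots,m_n$ as input. A transition from $(s,a)$ to $s'$ supplies the sample $s'_i$ to the component $q_i(s,a)$, for each $i$. Component $(i,j)$ stores its first $m_i$ samples and ignores the rest. The total capacity is therefore

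$$\zeta=\sum_{(i,j)\in\mathcal Q}m_i.$$

A pair $(s,a)$ is **known** when all $n$ of its components are full. Let $\hat T_t$ be the product (1) formed from the empirical distributions of the samples stored before action $a_t$. The algorithm solves

$$Q_t(s,a)=\begin{cases}R(s,a)+\gamma\hat T_tV_t(s,a)&\text{if }(s,a)\text{ is known},\\ H&\text{otherwise},\end{cases}\tag{3}$$

where $V_t(s)=\max_aQ_t(s,a)$. The right side is a contraction of $[0,H]^{\mathcal S\times\mathsf A}$ into itself, so $Q_t$ is well defined and lies in $[0,H]$. The action $a_t$ maximizes $Q_t(s_t,\cdot)$, with ties broken by any fixed rule.

## IV. Analysis of Factored Rmax

We prove the following.

*Theorem 1:* Let $0<\epsilon<H$ and $0<\delta<1$. Run f-Rmax on any factored-state MDP with

$$m_i=\left\lceil\frac{8n^2\,(d_i+\ln(2N/\delta))}{\epsilon^2(1-\gamma)^4}\right\rceil.\tag{4}$$

With probability at least $1-\delta$, the number of bad timesteps is at most

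$$\frac{4\,(\zeta+\ln(4/\delta))}{\epsilon(1-\gamma)^2}=O\!\left(\frac{n^2(\Psi+N\ln(N/\delta))}{\epsilon^3(1-\gamma)^6}\right).\tag{5}$$

This implies Theorem 2 of [6], where the $m_i$ have the same order and the bound carries the additional factor $\ln\frac1\delta\ln\frac1{\epsilon(1-\gamma)}$.

### A. Certainty-Equivalence Model

We need two facts about the empirical model. Write $\mathrm{TV}(P,P')=\max_B\,(P(B)-P'(B))$ for total variation distance.

Before the run, draw an infinite i.i.d. sequence from each $P_q$, independently for different $q$. Generate each transition by reading the first unused entry of each of the $n$ relevant sequences. Unused entries are independent of the history, so the run has the correct law. The samples stored by a component are then an initial segment of its sequence.

Let $\hat P_{q,k}$ be the empirical distribution of the first $k$ entries for $q=(i,j)$. For a fixed set $B$ of values and $\alpha>0$, Hoeffding's inequality [18] gives $\Pr(\hat P_{q,k}(B)-P_q(B)>\alpha)\le e^{-2k\alpha^2}$. A union bound over $B$ yields the first fact:

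$$\Pr\big(\mathrm{TV}(\hat P_{q,k},P_q)>\alpha\big)\le2^{d_i}e^{-2k\alpha^2}.\tag{6}$$

The second fact is that, if the estimates for the components of $(s,a)$ have total variation errors $\alpha_1,\dots,\alpha_n$, then

$$|\hat T_tf(s,a)-Tf(s,a)|\le H\sum_i\alpha_i\quad\text{for all }f:\mathcal S\to[0,H].\tag{7}$$

To see this, replace the factors of (1) by their estimates one at a time. Averaged over the other coordinates, $f$ is a $[0,H]$-valued function of coordinate $i$. So the $i$th replacement changes its mean by at most $H\alpha_i$.

### B. Analysis Details

*Definition 2:* Put

$$\Delta_t=Q_t-R-\gamma TV_t,\qquad\eta=(1-\gamma)\epsilon/4.\tag{8}$$

Timestep $t$ is **accurate** if $\Delta_t\ge-\eta$ at every state-action pair and $\Delta_t\le\eta$ at every known pair.

For a given MDP, accuracy depends only on the samples stored at time $t$.

*Lemma 1:* Under (4), all timesteps are accurate with probability at least $1-\delta/2$.

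*Proof:* Take $k=m_i$ and $\alpha=\epsilon/(4nH^2)$ in (6). The right side is at most $\delta/(2N)$. So, with probability at least $1-\delta/2$, every component that ever becomes full has error at most $\alpha$. At a known pair, (3) and (7) then give $|\Delta_t|=\gamma|\hat T_tV_t-TV_t|\le Hn\alpha=\eta$. At any other pair, $\Delta_t\ge H-1-\gamma H=0$. ∎

The next lemma says that a bounded quantity which grows in expectation, apart from a limited number of resets, is seldom large.

*Lemma 2:* Suppose the history at time $t$ determines a number $Y_t\in[0,H]$ and whether $t$ is *marked*. Suppose every run has at most $\zeta$ marked timesteps, and

$$Y_t\le\gamma E_tY_{t+1}\quad\text{whenever }t\text{ is unmarked}.\tag{9}$$

Then, with probability at least $1-\delta/2$, at most $4H^2(\zeta+\ln(4/\delta))/\epsilon$ timesteps have $Y_t>\epsilon/2$.

*Proof:* Let $Z_t=2H-Y_t\in[H,2H]$ and $\lambda=\epsilon/(4H^2)\le1/4$. Among the timesteps $k<t$, let $u_t$ count the marked ones, and let $b_t$ count the unmarked ones with $Y_k>\epsilon/2$. We claim that

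$$Z_t\,2^{-u_t}e^{\lambda b_t}\tag{10}$$

is a supermartingale. If $t$ is marked, then $Z_{t+1}\le2Z_t$, as required. If $t$ is unmarked, (9) gives $E_tY_{t+1}-Y_t\ge(1-\gamma)E_tY_{t+1}\ge Y_t/H$, so

$$E_tZ_{t+1}\le Z_t-Y_t/H.$$

This is at most $Z_t$, and when $Y_t>\epsilon/2$ it is at most $Z_t-2H\lambda\le(1-\lambda)Z_t\le e^{-\lambda}Z_t$. The claim follows.

The quantity (10) starts at no more than $2H$ and is at least $H2^{-\zeta}e^{\lambda b_t}$. Hence $Ee^{\lambda b_t}\le2^{\zeta+1}$ for all $t$, and the same holds for $b_\infty=\lim_t b_t$ by monotone convergence. By Markov's inequality, $b_\infty\le(\zeta\ln2+\ln(4/\delta))/\lambda$ with probability at least $1-\delta/2$. The marked timesteps add at most $\zeta\le\zeta/(4\lambda)$, and $\ln2+1/4<1$. ∎

### C. Proof of Main Theorem

*Proof:* (of Theorem 1). We first show that the agent's prediction is nearly optimistic. Let $t$ be accurate and let $\mu=\max_{s,a}(Q^*-Q_t)(s,a)$, so that $V^*-V_t\le\mu$. Then $Q^*-Q_t=\gamma T(V^*-V_t)-\Delta_t\le\gamma\mu+\eta$. Thus $\mu\le\gamma\mu+\eta$, and

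$$V^*-V_t\le\mu\le\epsilon/4.\tag{11}$$

Next we apply Lemma 2 to the overestimate. Put

$$G_t=V_t(s_t)-W_t-\epsilon/4,\qquad Y_t=\begin{cases}\max(G_t,0)&\text{if }t\text{ is accurate},\\0&\text{otherwise}.\end{cases}$$

Then $Y_t\in[0,H]$. Mark $t$ if $(s_t,a_t)$ is not known. A marked timestep stores at least one sample, so there are at most $\zeta$ of them.

Condition (9) is trivial when $Y_t=0$, so let $t$ be unmarked with $Y_t>0$. Then $t$ is accurate and stores nothing. Whatever the next state is, $V_{t+1}=V_t$ and $t+1$ is accurate. Since $a_t$ is greedy and $(s_t,a_t)$ is known,

$$V_t(s_t)=Q_t(s_t,a_t)\le R(s_t,a_t)+\gamma E_tV_{t+1}(s_{t+1})+(1-\gamma)\epsilon/4.$$

Subtracting (2), and then $\epsilon/4$ from both sides, gives

$$Y_t=G_t\le\gamma E_tG_{t+1}\le\gamma E_tY_{t+1}.\tag{12}$$

So (9) holds on every run, without conditioning on the event of Lemma 1.

With probability at least $1-\delta$, the conclusions of both lemmas hold. In that case (11) gives, for all $t$,

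$$V^*(s_t)-W_t\le G_t+\epsilon/2\le Y_t+\epsilon/2.$$

Every bad timestep therefore has $Y_t>\epsilon/2$, and Lemma 2 gives (5). ∎

*Remark 1:* Equation (2) was used only at unmarked timesteps, where the greedy policy does not change. So the theorem also holds if $W_t$ is taken to be the value of the stationary greedy policy of time $t$.

*Remark 2:* One further citation reduces $n^2$ to $n$. Agrawal [19, Theorem I.3] shows that the empirical distribution $\hat P$ of $m$ i.i.d. samples from a distribution $P$ on $d$ points satisfies $Ee^{m\,\mathrm{KL}(\hat P\|P)/2}\le2^{d-1}$. Replace $8n^2$ by $16n$ in (4). By Markov's inequality and a union bound, every full component has $\mathrm{KL}\le\epsilon^2/(8nH^4)$, with probability at least $1-\delta/2$. Relative entropy adds over products, so Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ bounds the error of $\hat T_t$ at known pairs by $\eta/H$. Lemma 1 follows as before, and (5) holds with $n$ in place of $n^2$.

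## V. Factored IE

Factored IE (**f-IE**) stores samples and chooses greedy actions as f-Rmax does, but it also uses components that are not yet full. Let $c_i\le m_i$ be the number of samples stored for $q_i(s,a)$ at time $t$. If some $c_i$ is zero, then $Q_t(s,a)=H$. Otherwise,

$$Q_t(s,a)=\min\big\{H,\ R(s,a)+\gamma\hat T_tV_t(s,a)+e_t(s,a)\big\},\tag{13}$$

with the exploration bonus of [6]:

$$e_t(s,a)=\max_i\frac{\beta_i}{\sqrt{c_i}},\qquad\beta_i=nH\sqrt{2L_i},\qquad L_i=\ln\frac{2^{d_i}Nm_i}{\delta}.$$

Again there is a unique solution, with values in $[0,H]$. Capping optimistic values is common practice (see, e.g., [14]), but the minimum in (13) does not appear in [6]. Section VI-C shows why we add it.

## VI. Analysis of Factored IE

*Theorem 2:* Let $0<\epsilon<H$ and $0<\delta<1$. Put $\kappa=128n^2H^4/\epsilon^2$ and $m_i=\lceil2\kappa\ln(2^{d_i}N\kappa/\delta)\rceil$. With probability at least $1-\delta$, the number of bad timesteps of f-IE, as defined by (13), is

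$$O\!\left(\frac{n^2\big(\Psi+N\ln\frac{Nn}{\epsilon(1-\gamma)^2\delta}\big)}{\epsilon^3(1-\gamma)^6}\right).\tag{14}$$

For $\epsilon\le1$, this has the order of the bound in [6, Theorem 4] with its two outer logarithms removed.

### A. Analysis Details

*Lemma 3:* With these inputs, all timesteps are accurate with probability at least $1-\delta/2$.

*Proof:* Take $\alpha=\beta_i/(nH\sqrt k)$ in (6). Since $L_i\ge\ln2$, the right side is $2^{d_i}e^{-4L_i}\le\delta/(2Nm_i)$. Sum over all components and all $k\le m_i$. By (7), with probability at least $1-\delta/2$, we have $|\hat T_tV_t-TV_t|\le e_t$ at all times and at all pairs with positive counts.

On this event, both terms of the minimum in (13) are at least $R+\gamma TV_t$. So $\Delta_t\ge0$ everywhere, including at pairs with a zero count. At known pairs, $\Delta_t\le2e_t=2\max_i\beta_i/\sqrt{m_i}$, which is at most $\eta$ provided that $m_i\ge\kappa L_i$ for each $i$. This last condition follows from $\ln x\le x/2$ at $x=m_i/\kappa$:

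$$\kappa L_i=\kappa\ln(m_i/\kappa)+\kappa\ln(2^{d_i}N\kappa/\delta)\le m_i/2+m_i/2.\qquad∎$$

### B. Proof of Main Theorem

*Proof:* (of Theorem 2). Apart from Lemma 1, Section IV-C used only the storage rule, greedy action choice, and the fact that $Q_t\in[0,H]$ is determined by the stored samples. It therefore applies with Lemma 3 in place of Lemma 1. Substituting the new $m_i$ in the left side of (5) gives (14). ∎

### C. Necessity of the Cap

*Proposition 1:* If the minimum in (13) is omitted and ties go to the first action, the bound of [6, Theorem 4] fails.

*Proof:* Let $\gamma=\epsilon=1/2$, $n=2$, $d_1=2$, $d_2=d$ and $\delta=d^{-2}$, with $d$ large. The second factor starts at a fixed value and always moves to that value. So only two states occur, which we call 0 and 1 after their first factor. The run starts at 0.

There are two actions, $a$ (the first) and $b$. The pair $(0,b)$ has reward 1 and the other pairs have reward 0. The pair $(0,a)$ leads to state 1 with probability $p=4\delta$. All other transitions lead to 0. The first factor has three identifiers, for $(0,a)$, $(0,b)$ and state 1. The second has two, for states 0 and 1.

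Here $N=5$ and $\Psi=2d+6$. The cited theorem promises $O(d\ln d)$ bad timesteps for some inputs with $m_1=O(\ln d)$. For any such inputs, $\beta_1=O(\sqrt{\ln d})$ and $\beta_2\ge\sqrt d$.

Let $k=\lfloor1/(2p)\rfloor=\lfloor d^2/8\rfloor$. With probability at least $p(1-kp)\ge2\delta$, the first-factor sequence for $(0,a)$ begins with a 1 followed by $k$ zeros. On this event the agent takes $a$, visits 1 and returns to 0. Until it visits 1 again, its estimate of $p$ is $\hat p\ge1/m_1$, and $V_t(1)=\beta_2+V_t(0)/2$. We claim that it takes $b$ at most once in this period.

If $m_2=1$, then $Q_t(0,a)\ge\beta_2>2=Q_t(0,b)$, so $b$ is never tried. Suppose that $m_2\ge2$ and that $b$ has been tried. The bonuses $e_a,e_b$ at state 0 then satisfy $e_b\le\beta_2/\sqrt2$ and $e_b-e_a\le\beta_1$. If $b$ were greedy, we would have $V_t(0)=2(1+e_b)$, and so $V_t(1)-V_t(0)=\beta_2-1-e_b\ge\beta_2/4$. For large $d$ this gives the contradiction

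$$Q_t(0,a)-Q_t(0,b)=e_a-e_b-1+\frac{\hat p}{2}\big(V_t(1)-V_t(0)\big)\ge\frac{\beta_2}{8m_1}-\beta_1-1>0.$$

The agent therefore takes $a$ at state 0 at least $k$ times. Each such timestep is bad, because $W_t\le1$ while $V^*(0)=2$. So with probability at least $2\delta$ there are at least $\lfloor d^2/8\rfloor$ bad timesteps. ∎

## VII. Conclusion

The sample complexity of f-Rmax follows from three facts: its values nearly satisfy the true Bellman equation at known pairs, they are maximal at the other pairs, and it visits those other pairs at most $\zeta$ times, learning nothing in between. Two assumptions of [6] remain in force.

- **Planning.** We count bad timesteps and do not bound the cost of solving (3) or (13).
- **Known structure.** The dependency function is given to the agent. It enters the proof only through the capacity $\zeta$ and the accuracy of the estimates.
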